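# Small-sample support estimation with few sign changes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how often the coefficients of an estimator of the unseen must change sign. The question is raised by the regularized weighted Chebyshev (RWC) estimator of Rana, Chien, Peng and Milenkovic, whose coefficients need not alternate. We assume Poisson sampling with $n$ expected samples, and consider estimators that do not distinguish among counts above $\lceil\sqrt n\rceil$. In the regimes below, $m$ sign changes are worth no more than a polynomial of degree $m$. This holds wherever the changes are placed, and even for nonlinear estimators that are monotone between them. If all nonzero probabilities are at least $1/k$, $m\to\infty$, $m\le0.455\log k$ and $n\sim\gamma k/m$, the minimax normalized squared error for the support size tends to $\frac14e^{-2\sqrt{8\gamma}}$. For forecasting the count after $tn$ further samples, it equals $(1+2/t)^{-(2+o(1))m}$ when $1\le t=o(m)$ and $m\le0.455\log n$. For $k/\log k\ll n\ll k\log k$, the RWC coefficients must change sign at more than 81% of their $L=\lfloor0.558\log k\rfloor$ positions, and no estimator with at most $L$ sign changes improves the RWC risk exponent by more than 11%.

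**Index Terms**—Support estimation, minimax lower bounds, Descartes systems, weighted polynomial approximation, Good–Toulmin estimators.

## 1 INTRODUCTION

Early in an outbreak, few viral genomes have been sequenced and many mutated sites remain unobserved. Rana et al. [1] call the total number of mutated sites the *mutational support*. They treat sites as symbols drawn from an unknown distribution, and correct the observed count by a linear combination of the numbers of sites seen once, twice, and so on. The coefficients solve a regularized weighted Chebyshev problem introduced in [2].

Corrections of this kind usually oscillate. The coefficients of the Good–Toulmin [3], Efron–Thisted [4] and Wu–Yang [5] estimators all alternate in sign, a behavior described in [5] as counterintuitive. Rana et al. point out that their coefficients are free of this constraint [1, Fig. 1]. It is natural to ask how far this freedom can be taken. An estimator could use many more counts, keep one sign over long runs of them, or combine them nonlinearly. Lower bounds in terms of the polynomial degree do not limit such estimators.

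We make two contributions. First, we show that a moment-matching pair that defeats polynomials of degree $m$ can be *thinned* so as to defeat any prescribed pattern of $m$ sign changes, with no loss in separation. This yields a lower bound for all estimators that are monotone according to the pattern. For smooth estimators with a moderate gradient, it also covers patterns that depend on the data, at the cost of a factor of four in the risk.

Second, we evaluate the bound and match it, for up to $0.455\log n$ sign changes. For support estimation we obtain the minimax risk within a factor $1+o(1)$. We also treat the prediction of later counts, which [1] uses for validation. There we obtain the sharp exponent, and show that the binomially smoothed estimator of Orlitsky, Suresh and Wu [6] attains it.

The closest earlier lower bounds concern unrestricted estimators [5]–[8], and we know of none in terms of sign changes. We use the duality between moment matching and polynomial approximation developed in [5], [7]. The bias per unit of probability mass, which we minimize, also appears in [8]. One step of the thinning argument is a dual form of the Pinkus–Smith comparison theorem for Descartes systems [9], [10, Sec. 3.2]. Our polynomial growth estimates are standard arguments of weighted approximation theory [11].

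All results are worst-case statements in the Poisson model used for the risk analysis in [1]. They do not account for dependence between sites. Beyond $(\log n)/\log9$ sign changes, we do not determine the sharp constants.

Section 2 defines the estimators and states the general bounds. Section 3 evaluates the bounds and applies them to RWC. Proofs are given in the Supplement.

## 2 METHODS

### 2.1 The two estimation problems

Let $P=(p_i)$ be a distribution with finite support. We observe independent counts $N_i\sim\mathrm{Poi}(\lambda_i)$, where $\lambda_i=np_i$. Let $h_j$ be the number of symbols seen exactly $j$ times, and let $\hat S_c=\sum_{j\ge1}h_j$. Logarithms are natural. We consider two targets $T$.

- **Support.** All nonzero $p_i$ are at least $1/k$, and $T$ is the support size. Put $K=k$, $\tau=n/k$ and $\psi(\lambda)=1$.
- **Forecasting.** $P$ is arbitrary, and $T$ is the number of symbols seen after a further independent sample of size $\mathrm{Poi}(tn)$ is added. Put $K=tn$, $\tau=0$ and $\psi(\lambda)=1-e^{-t\lambda}$.

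In both cases, a symbol of rate $\lambda>0$ contributes to $U=T-\hat S_c$ with probability $e^{-\lambda}\psi(\lambda)$. Moreover, $\psi(\lambda)\le K\lambda/n$ for $\lambda\ge\tau$. The *risk* of an estimator $\hat T$ is $\sup_P\mathbb E(\hat T-T)^2/K^2$.

### 2.2 Estimators with few sign changes

Let $H=\lceil\sqrt n\rceil$, and let $h_*$ be the number of symbols seen more than $H$ times. We consider estimators of the form
$$\hat T=\hat S_c+G(h_1,\dots,h_H;h_*),\tag{1}$$
where $G$ may depend on $n$, $k$ and $t$. For positive integers $s_1<\dots<s_m$, called *pivots*, put
$$q_s(j)=\prod_{l=1}^m(s_l-j).$$

**Definition.** The estimator (1) has *order* $m$ if, for some $m$ pivots, $G$ is nonincreasing in $h_j$ whenever $q_s(j)>0$ and nondecreasing in $h_j$ whenever $q_s(j)<0$. Its dependence on $h_{s_1},\dots,h_{s_m}$ and $h_*$ is arbitrary. We write $R_m$ for the infimum of the risk over estimators of order $m$.

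Pivots may exceed $H$, so the classes increase with $m$.

The polynomial estimators of [1] have $G=\sum_{j=1}^Lj!\,a_jh_j$. Suppose that $(-1,a_1,\dots,a_L)$ has at most $m$ sign changes, with zeros ignored. Placing a pivot at each index where a change is completed shows that the estimator has order $m$, for any degree $L\le H$.

Every function $G$ of $h_1,\dots,h_m$ also has order $m$. The coverage estimator $\hat S_c/\max(1-h_1/n,1/n)$ has order one.

**Remark.** Some restriction on frequent symbols is necessary. The sum $\sum_jjh_j$ concentrates at $n$. Without the cutoff, subtracting a multiple of $\sum_jjh_j-n$ would remove all sign changes from a polynomial estimator while barely changing its value.

### 2.3 Thinning a moment-matching pair

Let $\mathcal P_m$ be the space of real polynomials of degree at most $m$ that vanish at zero, where $m\ge1$. We represent a pair of populations by the positive and negative parts $w_\pm$ of a signed measure $w$.

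**Lemma 2.1.** Let $w$ be a finitely supported signed measure on $(0,\infty)$ that annihilates $\mathcal P_m$. For any $m$ pivots $s$, there is a function $0\le\theta\le1$ such that $v=\theta w$ satisfies
$$\int\psi\,dv\ge\int\psi\,dw,$$
and $\int\lambda^j\,dv$ is a nonnegative multiple of $q_s(j)$ for every integer $j\ge1$.

The polynomial estimator associated with $p(\lambda)=\sum_{j\ge1}a_j\lambda^j$ has bias $e^{-\lambda}(p-\psi)(\lambda)$ on a symbol of rate $\lambda$. The lemma implies a comparison that holds at all rates simultaneously and involves no asymptotics.

**Theorem 2.2.** Let $p=\sum_{j=1}^La_j\lambda^j$ have any degree, and suppose that $(-1,a_1,\dots,a_L)$ has at most $m$ sign changes. Then there is $\tilde p\in\mathcal P_m$ such that $(\psi-\tilde p)(\lambda)$ lies between $0$ and $(\psi-p)(\lambda)$ for every $\lambda>0$.

### 2.4 The minimax risk

Define
$$f_p(\lambda)=\frac nK\,\frac{e^{-\lambda}}{\lambda}\big(\psi(\lambda)-p(\lambda)\big),\qquad E_m=\min_{p\in\mathcal P_m,\ c\in\mathbb R}\ \sup_{\lambda>\tau}|f_p(\lambda)-c|.\tag{2}$$
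Since $0\le f_0\le1$, we have $E_m\le\frac12$. Since $f_p(\infty)=0$, an optimal pair satisfies $|c|\le E_m$ and $|f_p|\le2E_m\le1$ on $(\tau,\infty)$.

We work in the regime
$$n\to\infty,\qquad K=n^{1+o(1)},\qquad\tau=o(\log n),\qquad1\le m=O(\log n).\tag{3}$$

**Theorem 2.3.** For either problem, under (3),
$$(1-o(1))E_m-n^{-1/2+o(1)}\ \le\ \sqrt{R_m}\ \le\ E_m+3^mn^{-1/2+o(1)}.$$
The upper bound is achieved by a polynomial estimator of degree $m$ plus a constant.

Next, we allow the positions of the sign changes to depend on the data.

**Theorem 2.4.** Assume (3). Suppose that $G(\cdot\,;1)$ extends to a $C^1$ function on $[0,\infty)^H$ with $|\partial_jG|\le M$. Suppose also that $(-1,\partial_1G,\dots,\partial_HG)$ has at most $m$ sign changes at each point. Then the risk $R$ of (1) satisfies
$$\sqrt R\ge\left(\tfrac12-o(1)\right)E_m-(1+M)\,n^{-1/2+o(1)}.$$

## 3 RESULTS AND DISCUSSION

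### 3.1 Mutational support

For the support problem, let
$$\Phi_m(\tau)=\int_0^\tau\sqrt{1+2m/x}\,dx=\sqrt{\tau^2+2m\tau}+m\operatorname{arcosh}(1+\tau/m).$$
The integral shows that
$$\sqrt{8m\tau}\le\Phi_m(\tau)\le\sqrt{8m\tau}+\tau.\tag{4}$$

**Theorem 3.1.** Consider the support problem.

(a) For all $m\ge1$ and $\tau>0$, with $\Phi=\Phi_m(\tau)$,
$$\tfrac18e^{-\Phi}\le E_m\le8(1+\sqrt\Phi)\,e^{-\Phi}.$$

(b) If $m\to\infty$ and $m\tau\to\gamma\in(0,\infty)$, then $E_m\to\frac12e^{-\sqrt{8\gamma}}$.

(c) Under (3), $R_m\ge(1-o(1))E_m^2$. If also $m\le c_0\log k$ for a fixed $c_0<1/\log9=0.4551\ldots$, then $R_m=(1+o(1))E_m^2$.

Thus, for $m\to\infty$ in this range and fixed $\epsilon\in(0,\frac12)$, the limiting risk crosses $\epsilon^2$ at
$$n\sim\frac{k}{8m}\log^2\frac1{2\epsilon}.$$
The required sample size is inversely proportional to the number of sign changes. In particular, the familiar logarithmic saving over counting requires logarithmically many of them.

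By the RWC estimator we mean the one whose coefficients, with $a_0=-1$ and $L=\lfloor0.558\log k\rfloor$, minimize
$$\sup_{\lambda\in[\tau,n]}\Big\{\frac1k\sum_{j=0}^Le^{-\lambda}a_j^2\lambda^jj!+\Big(e^{-\lambda}\sum_{j=0}^La_j\lambda^j\Big)^2\Big\}.\tag{5}$$
This is program (8) of [1], where it is shown that (5) bounds the risk.

**Corollary 3.2.** Let $k/\log k\ll n\ll k\log k$, and write the risk of an estimator as $\exp(-2\alpha\sqrt{\tau\log k})$.

(a) RWC has $\alpha\ge\sqrt{8/\log9}-o(1)=1.908\ldots-o(1)$.

(b) Every estimator of order $L$ has $\alpha\le\sqrt{4.464}+o(1)=2.112\ldots+o(1)$.

(c) The RWC coefficients change sign at least $(1-o(1))(\log k)/\log9$ times, which eventually exceeds $0.81L$.

For comparison, the guarantee that RWC inherits from [5] is $\alpha\ge1.579-o(1)$, and the sample complexity lower bound of [5] corresponds to $\alpha\le\sqrt2e+o(1)$. Parts (a) and (b) differ by a factor below $1.11$. This limits what any change of weight, regularizer or degree can achieve without using more than $L$ sign changes. Part (c) shows that RWC, although not constrained to alternate, must do so at most positions.

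### 3.2 Forecasting later counts

**Theorem 3.3.** Consider the forecasting problem with $1\le t=o(m)$ and $m=O(\log n)$. Then
$$E_m=(1+2/t)^{-(1+o(1))m}.$$
If $m\le c_0\log n$ for a fixed $c_0<1/\log9$, then
$$R_m=(1+2/t)^{-(2+o(1))m}.$$

The upper bound is attained by the estimator of [6], whose coefficients are
$$j!\,a_j=-(-t)^j\,\mathbb P\big(\mathrm{Bin}(m,\tfrac2{t+2})\ge j\big).$$
What is new is that no estimator of the same order has a better exponent. The constant $1/\log9$ cannot be increased in this statement. For $t=1$ and $P$ uniform on $n$ symbols, the conditional variance of $U$ given the sample already forces a risk of order at least $1/n$.

For fixed $t>1$, the unrestricted minimax risk is $n^{-2/(t+1)+o(1)}$ [7], [8]. Theorems 2.3 and 3.3 show that an estimator of the form (1) can attain this rate only if its order is at least
$$(1-o(1))\,\frac{\log n}{(t+1)\log(1+2/t)}.$$

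## CONCLUSION

We determined how accurately the unseen can be estimated with up to $0.455\log n$ sign changes, in the Poisson regimes above and with frequent symbols pooled. Larger degrees, other sign patterns and monotone nonlinear corrections bring no first-order gain over polynomials of degree $m$. We did not find the sharp constants for larger $m$, or decide whether the factor $\frac12$ in Theorem 2.4 is necessary.

## REFERENCES

[1] V. Rana, E. Chien, J. Peng, and O. Milenkovic, "Small-sample estimation of the mutational support and distribution of SARS-CoV-2," *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 2023.

[2] I. Chien and O. Milenkovic, "Regularized weighted Chebyshev approximations for support estimation," arXiv:1901.07506.

[3] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, vol. 43, 1956.

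[4] B. Efron and R. Thisted, "Estimating the number of unseen species: How many words did Shakespeare know?" *Biometrika*, vol. 63, 1976.

[5] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[6] A. Orlitsky, A. T. Suresh, and Y. Wu, "Estimating the number of unseen species: A bird in the hand is worth $\log n$ in the bush," arXiv:1511.07428.

[7] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[8] E. Eriksson, "The unseen species problem revisited," arXiv:2602.08769.

[9] P. W. Smith, "An improvement theorem for Descartes systems," *Proc. Amer. Math. Soc.*, vol. 70, 1978.

[10] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[11] D. S. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," *Surv. Approx. Theory*, vol. 3, 2007.

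[12] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.

[13] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, 1964.

[14] A. F. Timan, *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

## SUPPLEMENT

### S1 Proofs of Lemma 2.1 and Theorem 2.2

For positive integers $s_1<\dots<s_d$ and increasing positive nodes, put
$$V_s(y_1,\dots,y_d)=\det[y_i^{s_l}],\qquad D_s(x_0,\dots,x_d)=\det[\psi(x_i),x_i^{s_1},\dots,x_i^{s_d}].$$
It is classical that the generalized Vandermonde determinant $V_s$ is positive.

*Step 1: $D_s>0$.* Let $\mathcal T_j=j-\lambda\frac d{d\lambda}$. These operators commute, and $\mathcal T_j\lambda^j=0$. Since $\mathcal T_jg=-\lambda^{j+1}(\lambda^{-j}g)'$, Rolle's theorem shows that each lowers the number of positive zeros by at most one.

We claim that $\mathcal T_{s_d}\cdots\mathcal T_{s_1}\psi>0$ on $(0,\infty)$. This is clear for $\psi=1$. Otherwise $\psi=Q_1$, where $Q_l(\lambda)=\mathbb P(\mathrm{Poi}(t\lambda)\ge l)$, and
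$$\mathcal T_jQ_l=(j-l)Q_l+lQ_{l+1}.$$
Because $s_i\ge i$, the first $i$ operators produce a nonzero nonnegative combination of $Q_1,\dots,Q_{i+1}$. This proves the claim.

If $D_s$ vanished, a nontrivial combination of $\psi,\lambda^{s_1},\dots,\lambda^{s_d}$ would have $d+1$ positive zeros. Its coefficient on $\psi$ would be nonzero, since $V_s>0$. Applying the $d$ operators would contradict the claim. Thus $D_s$ has constant sign on the connected set of ordered nodes. As $x_d\to\infty$, it is asymptotic to $x_d^{s_d}D_{(s_1,\dots,s_{d-1})}(x_0,\dots,x_{d-1})$, which is positive by induction.

*Step 2: elementary measures.* Fix nodes $x=(x_0<\dots<x_m)$, and let $x^{(i)}$ omit $x_i$. Define a signed measure by
$$e^s(x_i)=(-1)^iV_s(x^{(i)})/D_s(x).$$
Cofactor expansion gives $\int g\,de^s=\det[g(x_i),x_i^{s_1},\dots,x_i^{s_m}]/D_s(x)$. Taking $g=\psi$, and then taking $g=\lambda^j$ and sorting the columns, we obtain
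$$\int\psi\,de^s=1,\qquad\operatorname{sign}\int\lambda^j\,de^s=\operatorname{sign}q_s(j).\tag{6}$$

*Step 3: lowering a pivot enlarges every weight.* Let $s'$ be a pivot sequence obtained from $s$ by lowering $s_l$ by one. The measure $z=e^{s'}-e^s$ annihilates $\psi$ and all $\lambda^{s_j}$ with $j\ne l$. By Step 1 these $m$ conditions are independent, so for some real $\kappa$,
$$z(x_i)=\kappa(-1)^iD_{s\setminus s_l}(x^{(i)}).$$
Cofactor expansion gives $\int\lambda^{s_l}dz=\kappa(-1)^lD_s(x)$. By (6), the same integral has the sign of $q_{s'}(s_l)$, which is $(-1)^l$. Hence $\kappa>0$.

Any $s$ can be lowered in this way to $(1,\dots,m)$. Writing $e=e^{(1,\dots,m)}$, we conclude that
$$0<e^s(x_i)/e(x_i)\le1.\tag{7}$$

*Step 4: decomposition.* The atoms of a nonzero $w$ that annihilates $\mathcal P_m$ change sign at least $m$ times. Otherwise a polynomial $\pm\lambda\prod(\lambda-y)$ in $\mathcal P_m$ would have the sign of $w$ at every atom.

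Choose $m+1$ atoms with alternating signs. Subtract the multiple of their measure $e$ that agrees with them in sign and is as large as possible without reversing a sign. This removes at least one atom. Repeating, we write $w=\sum_b\beta_be_b$ with no cancellation at any atom.

Set $v=\sum_{b:\,\beta_b>0}\beta_be_b^s$. By (7), $v=\theta w$ with $0\le\theta\le1$. By (6), its moments have the required signs, and
$$\int\psi\,dv=\sum_b\max(\beta_b,0)\ge\sum_b\beta_b=\int\psi\,dw.$$
This proves Lemma 2.1. ∎

For Theorem 2.2, each $\lambda$ imposes a closed condition on $\tilde p$, and any $m$ of these conditions define a bounded set. It therefore suffices to satisfy them on an arbitrary finite set $X$.

If this is impossible, the affine space $\psi-\mathcal P_m\subset\mathbb R^X$ misses the box $\{\theta(\psi-p):0\le\theta\le1\}$. Strict separation gives a measure $w$ that annihilates $\mathcal P_m$ and satisfies $\int\psi\,dw>\int\theta(\psi-p)\,dw$ for every such $\theta$. Apply Lemma 2.1 with the pivots of $p$. Then $\int p\,dv\le0$, so $\int(\psi-p)\,dv\ge\int\psi\,dw$, a contradiction. ∎

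### S2 Growth of polynomials

Put $\lambda(\zeta)=\tau+m-\frac m2(\zeta+\zeta^{-1})$. This maps the unit circle onto $[\tau,\tau+2m]$ and the punctured closed disc onto $\mathbb C$. For a polynomial $g$ of degree at most $m$, the function
$$A_g(\zeta)=\zeta^mg(\lambda(\zeta))\,e^{m\zeta-m-\tau}$$
is entire. On the unit circle, $|A_g|=|g(\lambda)|e^{-\lambda}$.

**Lemma S.1.** Assume (3). If $p\in\mathcal P_m$ and $|f_p|\le1$ on $(\tau,\tau+2m]$, then $\max_j|p^{(j)}(0)|\le3^mn^{o(1)}$. Moreover, $|f_p|\le1/n$ on $[n^{1/4},\infty)$ for large $n$. Both bounds are uniform in $p$.

*Proof.* On $[\tau,\tau+2m]$ we have $|p|e^{-\lambda}\le Q$, where $Q=2K(\tau+2m)/n=n^{o(1)}$. Let $z=\lambda(\zeta)$ with $\zeta=be^{i\vartheta}$ and $0<b\le1$. The maximum principle for $A_p$ gives
$$|p(z)|\le Qe^\tau\exp\{m(1-\log b-b\cos\vartheta)\}.\tag{8}$$
Since $|z-\tau|/m=\frac{1+b^2}{2b}-\cos\vartheta$,
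$$1-\log b-b\cos\vartheta-\frac{|z-\tau|}m\le2-\log b-\frac{3b}2-\frac1{2b}\le\log3,$$
with the maximum at $b=\frac13$. Hence $|p(z)|\le Q3^me^{2\tau+|z|}$. Cauchy's estimate on $|z|=j$ gives $|p^{(j)}(0)|\le e\sqrt j\,Q3^me^{2\tau}$, which proves the first claim.

For real $z\ge\tau+2m$ we have $1/b\le2z$, so (8) gives $|p(z)|\le Qe^{\tau+2m}(2z)^m$. For $z\ge n^{1/4}$, it follows that $|f_p(z)|\le\exp(-z+O(\log n\log z))\le1/n$. ∎

### S3 Proofs of Theorems 2.3 and 2.4

*Upper bound.* For $p\in\mathcal P_m$, take $G=cK+\sum_jp^{(j)}(0)h_j$ and let $M_p=\max_j|p^{(j)}(0)|$. Then
$$\mathbb E(T-\hat T)=K\sum_i\frac{\lambda_i}n\big(f_p(\lambda_i)-c\big).$$
The symbols contribute independently, with second moments at most $\psi(\lambda_i)+M_p^2\lambda_i$. The risk is therefore at most
$$\sup_{\lambda>\tau}|f_p-c|^2+(K+nM_p^2)/K^2.\tag{9}$$
Now use an optimal pair in (2) and Lemma S.1.

*The dual measure.* Put $B=n^{1/4}$ and $E'=E_m-2/n$. We may assume that $E'>0$. Consider the following constraints on $(p,c)$:
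$$|c|\le E',\qquad|f_p(\lambda)-c|\le E'\quad(\tau<\lambda\le B).$$
By Lemma S.1, a solution would have $|f_p-c|\le E'+1/n<E_m$ on all of $(\tau,\infty)$, so none exists. By compactness, as in S1, the constraints are already infeasible when $\lambda$ is restricted to some finite set $X\subset(\tau,B]$.

Regard the first constraint as the one at $\lambda=\infty$. Linear programming duality gives a signed measure $\sigma$ on $X\cup\{\infty\}$ with total variation at most one and total mass zero. It annihilates $e^{-\lambda}p/\lambda$ for all $p\in\mathcal P_m$, and $\int f_0\,d\sigma>E'$. Thus $w=2e^{-\lambda}\lambda^{-1}\sigma|_X$ annihilates $\mathcal P_m$, and
$$\int\lambda e^\lambda\,dw_\pm\le1,\qquad n\int\psi\,dw>2KE'.\tag{10}$$

*Random populations.* Let $\delta=1/\log n$ and $n'=(1-\delta)n$. Let $\mu\ge0$ be a measure on $X$ with $\int\lambda e^\lambda d\mu\le1$. Independently for each $x\in X$, create $\mathrm{Poi}(n'e^x\mu(x))$ *light* symbols of rate $x$, and sample their counts.

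Their total rate $\Lambda$ has mean at most $n'$ and variance at most $Bn$. If $\Lambda\le n-\delta n/2$, add one *heavy* symbol of rate $n-\Lambda$. The rates divided by $n$ then form an admissible distribution.

Let $\tilde h_j$ and $\tilde U$ be the contributions of the light symbols to $h_j$ and $U$. By Poisson splitting, they are independent Poisson variables with respective means
$$y_j(\mu)=\frac{n'}{j!}\int\lambda^jd\mu\quad(j\ge1),\qquad y_0(\mu)=n'\int\psi\,d\mu\le K.$$
Call an outcome *good* if the heavy symbol is added, it is the only symbol seen more than $H$ times, and $|\tilde U-y_0|\le\sqrt K\log n$. Chebyshev's inequality and the bound $\sum_{j>H}y_j\le n\sum_{j>H}B^{j-1}/j!=o(1)$ show that this has probability $1-o(1)$, uniformly in $\mu$.

On a good outcome, $\hat T-T=G(\tilde h;1)-\tilde U$. An estimator with risk $R$ therefore satisfies
$$\big\|(G(\tilde h;1)-y_0(\mu))\mathbf 1_{\rm good}\big\|_2\le K\sqrt R+\sqrt K\log n.\tag{11}$$

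*Fixed pivots.* Apply Lemma 2.1 to $w$ and the pivots of $G$, and use the populations with $\mu=v_+$ and $\mu=v_-$. For $j\ge1$, the difference $y_j(v_+)-y_j(v_-)$ is a nonnegative multiple of $q_s(j)$. We may thus couple the two experiments so that $\tilde h_j^+-\tilde h_j^-$ is also a nonnegative multiple of $q_s(j)$, for every $j\le H$.

The definition of order gives $G(\tilde h^+;1)\le G(\tilde h^-;1)$. Hence
$$\big[y_0(v_+)-G(\tilde h^+;1)\big]+\big[G(\tilde h^-;1)-y_0(v_-)\big]\ge n'\int\psi\,dv>2(1-\delta)KE'.$$
Restrict to the event that both outcomes are good, take $L^2$ norms, and use (11). This gives $\sqrt R\ge(1-o(1))E'-K^{-1/2}\log n$ and proves Theorem 2.3. ∎

*Data-dependent pivots.* For $u\in[0,1]^X$, put $\mu_u=\frac12(w_-+uw)$. This measure is nonnegative, and $\int\lambda e^\lambda d\mu_u\le1$ by (10). Define
$$J(u)=y_0(\mu_u)-G\big(y_1(\mu_u),\dots,y_H(\mu_u);1\big),\qquad\Delta=(1-\delta)KE'.$$
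At any $u$, choose pivots from the signs of $\nabla G$, and take $\theta$ and $v$ from Lemma 2.1. The derivative of $J$ in the direction $\theta$ is
$$\frac{n'}2\Big(\int\psi\,dv-\sum_j\frac{\partial_jG}{j!}\int\lambda^jdv\Big)\ge\frac{n'}2\int\psi\,dw>\Delta.$$
A maximizer of $J(u)-\Delta\|u\|_\infty$ must therefore have $\|u\|_\infty=1$, since otherwise a small step along $\theta$ would improve it. At this maximizer, $J(u)\ge J(0)+\Delta$. So $|J|\ge\Delta/2$ at some point of the cube.

For the corresponding population, $\sum_jjy_j\le n$. The Cauchy–Schwarz inequality gives
$$\mathbb E|G(\tilde h;1)-G(y_1,\dots,y_H;1)|\le M\sum_{j=1}^H\sqrt{y_j}\le M\sqrt{n(1+\log H)}.$$
The left side of (11) is thus at least $(1-o(1))\Delta/2-M\sqrt{n(1+\log H)}$. This proves Theorem 2.4. ∎

### S4 Proofs of Theorem 3.1 and Corollary 3.2

We use the Laguerre polynomials $\mathcal L_l(x)=\sum_j\binom lj(-x)^j/j!$ and three classical facts.

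- For $x\ge0$, $|\mathcal L_l(x)|\le e^{x/2}$ [12].
- If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [13].
- The uniform distance on $\mathbb R$ from $1/(1+u^2)$ to the entire functions of exponential type at most $\omega$ is $\frac12e^{-\omega}$ (Bernstein; see [14]).

*Part (a).* Let $\rho\in(0,1)$ solve $m(1-\rho)^2=2\tau\rho$. Then $\lambda(\rho)=0$ and $\Phi=\tau+m(1-\rho)-m\log\rho$. On the unit circle, $\lambda(\zeta)/\tau=|1-\rho\zeta|^2/(1-\rho)^2$.

For an optimal $p$, the polynomial $g=1-p$ satisfies $g(0)=1$ and $|g|e^{-\lambda}\le2E_m\lambda/\tau$ for $\lambda\ge\tau$. The maximum principle gives
$$|A_g(\zeta)|\le2E_m\frac{|1-\rho\zeta|^2}{(1-\rho)^2}\qquad(|\zeta|\le1).\tag{12}$$
At $\zeta=\rho$, this reads $e^{-\Phi}\le2E_m(1+\rho)^2\le8E_m$.

For the upper bound, take $g_*(\lambda)=\mathcal L_m(2(\lambda-\tau))/\mathcal L_m(-2\tau)$. Let $Y\sim\mathrm{Bin}(m,1-\rho)$ and $Y'\sim\mathrm{Poi}(m(1-\rho))$ be independent. Direct summation gives
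$$\mathbb P(Y=Y')=e^{\tau-\Phi}\mathcal L_m(-2\tau).$$
The variable $m-Y+Y'$ is a limit in law of Bernoulli sums with mean $m$, so $m$ is a mode. Its variance is at most $2\Phi$. Chebyshev's inequality then gives $\mathbb P(Y=Y')\ge\frac34(1+4\sqrt{2\Phi})^{-1}$. Consequently,
$$\sup_{\lambda\ge\tau}e^{-\lambda}|g_*(\lambda)|\le\frac{e^{-\tau}}{\mathcal L_m(-2\tau)}\le\min\{1,\ 8(1+\sqrt\Phi)e^{-\Phi}\}.\tag{13}$$
Use $p=1-g_*$ and $c=0$ in (2).

*Part (b), lower bound.* Put $\omega=\sqrt{8\gamma}$. Pass to a subsequence on which $E_m\to E$ and the optimal constants converge to $c$. For the optimal $g=1-p$, let $F_m(u)=e^{-\lambda}g(\lambda)$ at $\lambda=\tau(1+u^2)$. This function is even and entire, and $F_m(\pm i)=1$.

For $u$ in a compact subset of the closed upper half-plane, put $\vartheta=2\arcsin(u\sqrt{\tau/(2m)})$ and $\zeta=e^{i\vartheta}$. Then $|\zeta|\le1$, $\lambda(\zeta)=\tau(1+u^2)$ and
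$$F_m(u)=A_g(\zeta)\,e^{-im(\vartheta+\sin\vartheta)}.$$
Locally uniformly, $m(\vartheta+\sin\vartheta)\to\omega u$ and $(1-\rho\zeta)/(1-\rho)\to1-iu$.

By (12), evenness and Montel's theorem, a subsequence of $F_m$ converges to an entire function $F$ of type at most $\omega$. It satisfies $F(\pm i)=1$, and $|F(u)/(1+u^2)-c|\le E$ on $\mathbb R$. Thus $c+(1-F(u))/(1+u^2)$ is entire, has type at most $\omega$, and lies within $E$ of $1/(1+u^2)$. Bernstein's formula gives $E\ge\frac12e^{-\omega}$.

*Part (b), upper bound.* Fix $0<\omega'<\omega''<\omega$. Let $\chi$ be the characteristic function of a smooth even probability density supported in $[\omega'-\omega'',\omega''-\omega']$. Then $|\chi|\le1$ on $\mathbb R$ and $\chi(i)\ge1$. Put
$$F(u)=\frac{e^{-\omega'}}4\Big[e^{i\omega'u}(1+iu)^2+e^{-i\omega'u}(1-iu)^2\Big]\frac{\chi(u)}{\chi(i)}.$$
This function is even, has type at most $\omega''$, and is a real Schwartz function on $\mathbb R$. It satisfies $F(i)=1$, and $|F(u)|\le\frac12e^{-\omega'}(1+u^2)$ for real $u$.

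The Paley–Wiener theorem, applied to the radial function $F(|y|)$ on $\mathbb R^2$, gives
$$F(u)=\int_0^{\omega''}J_0(\xi u)\,\nu(\xi)\,d\xi,$$
where $J_0$ is the Bessel function and $\nu$ is real and continuous. Define
$$g(\lambda)=\int_0^{\omega''}\mathcal L_{\lfloor\xi^2/(8\tau)\rfloor}\big(2(\lambda-\tau)\big)\,\nu(\xi)\,d\xi.$$
Its degree is eventually at most $m$, and $e^{-\lambda}|g(\lambda)|\le\|\nu\|_1$ for $\lambda\ge\tau$. Dominated convergence of the power series gives $g(\tau(1+u^2))\to F(u)$ locally uniformly in $\mathbb C$. In particular, $g(0)\to1$.

For $p=1-g/g(0)$, it follows that $f_p(\tau(1+u^2))\to F(u)/(1+u^2)$. The convergence is uniform on $\mathbb R$, because both sides are $O(1/(1+u^2))$. Hence $\limsup E_m\le\frac12e^{-\omega'}$. Now let $\omega'\uparrow\omega$.

*Part (c).* By (3), (4) and part (a), $E_m=n^{-o(1)}$. Also, $3^m\le n^{c_0\log3+o(1)}$ when $m\le c_0\log k$, and $c_0\log3<\frac12$. Both assertions follow from Theorem 2.3. ∎

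*Proof of Corollary 3.2.* Fix $0<c_0<1/\log9$ and $m=\lfloor c_0\log k\rfloor\le L$, and insert the coefficients of $-g_*$ in (5). The first term is at most $k^{-1}\max_j|g_*^{(j)}(0)|^2\le9^mk^{-1+o(1)}$, by Lemma S.1. The second is at most $\exp(-(2-o(1))\sqrt{8m\tau})$, by (13) and (4). The latter bound is $k^{-o(1)}$, so it dominates. Letting $c_0\uparrow1/\log9$ proves (a).

By Theorem 3.1 and (4), an estimator of order $m'$, with $1\le m'\le L$, has
$$\alpha\sqrt{\tau\log k}\le\sqrt{8m'\tau}+\tau+O(1).$$
Here $\tau+O(1)=o(\sqrt{\tau\log k})$. Taking $m'=L$ proves (b). Taking $m'$ to be the number of sign changes of RWC (or one, if there are none) and using (a) proves (c). ∎

### S5 Proof of Theorem 3.3

*Upper bound.* We rederive the bound of [6] in our notation. Put $r=t/(t+2)\ge\frac13$. The Laguerre generating function gives
$$1-e^{-t\lambda}=\sum_{l\ge1}r^l(\mathcal L_{l-1}-\mathcal L_l)(2\lambda).$$
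Let $p\in\mathcal P_m$ be the sum of the first $m$ terms. Expanding in powers of $\lambda$ gives the coefficients displayed in Section 3.2.

Since $(\mathcal L_{l-1}-\mathcal L_l)(x)=\int_0^x\mathcal L_{l-1}$, the $l$th term is at most $2\lambda e^\lambda r^l$ in absolute value. Hence
$$E_m\le\sup_{\lambda>0}|f_p|\le\frac2t\cdot\frac{r^{m+1}}{1-r}=r^m.$$
The derivatives of $\mathcal L_l(2\lambda)$ at zero are $\binom lj(-2)^j$, so $M_p\le2m(3r)^m$. By (9), the risk is at most $r^{2m}(1+5m^29^m/n)$. This equals $(1+o(1))r^{2m}$ when $m\le c_0\log n$.

*Lower bound.* For an optimal $p$, let $g=p/(t\lambda)$ and
$$W(\zeta)=\zeta^me^{m\zeta-m}\int_0^1e^{-xt\lambda(\zeta)}\,dx.$$
On the unit circle, $|W-A_g|=|f_p|\le2E_m$. Moreover, $W(\zeta)=\int_0^1\mathbb E\,\zeta^{-Z_x}\,dx$. Here $Z_x=Y_x-Y_x'-m$, with independent
$$Y_x\sim\mathrm{Poi}(xtm/2),\qquad Y_x'\sim\mathrm{Poi}(m+xtm/2).$$

Let $d=\lceil\sqrt{m(t+1)}\rceil=o(m)$. Average $W-A_g$ over the circle against the shifted Fejér kernel $\sum_{j=1}^{4d-1}\big(1-\frac{|j-2d|}{2d}\big)\zeta^j$, whose $L^1$ norm is one. The entire function $A_g$ contributes nothing, so
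$$2E_m\ge\frac12\int_0^1\mathbb P(d\le Z_x\le3d)\,dx.$$

Let $\mathbb P'$ exchange the two Poisson means, and put $r_x=xt/(xt+2)$. Comparing the probability mass functions gives $\mathbb P(Z_x=j)=r_x^{m+j}\,\mathbb P'(Z_x=j)$. Under $\mathbb P'$, the variable $Z_x$ has mean zero and variance $m(1+xt)$. By the central limit theorem, $\mathbb P'(d\le Z_x\le3d)\ge c_1>0$ for large $m$, uniformly in $x\in[\frac12,1]$.

Bernoulli's inequality gives $r_x\ge r^{1/x}$. For any fixed $\eta\in(0,\frac12)$, integration over $[1-\eta,1]$ therefore yields
$$E_m\ge\tfrac14c_1\eta\;r^{(m+3d)/(1-\eta)}.$$
Since $m\log(1/r)\to\infty$ and $\eta$ is arbitrary, $E_m=r^{(1+o(1))m}$.

Finally, $r^m\ge3^{-m}\ge n^{-c_0\log3}$ when $m\le c_0\log n$. The additive error in the lower bound of Theorem 2.3 is then negligible, which gives the stated value of $R_m$. ∎
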